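# Sharpness of the Square-Root Law for Perturbed Gibbs Samplers on Bounded-Degree Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** How accurately must the updates of a Gibbs sampler be computed? Lin, Liu and Smith observed that many graphical models tolerate errors of order roughly $\tau^{-1/2}$, where $\tau$ is the time to convergence. In their example of sharpness, $\tau$ is essentially the number $|V|$ of variables, which leaves room for much better bounds when $\tau$ is larger. We show that bounded degrees and bounded interactions give no improvement in the exponent. For every $\eta>0$ and all large $k\le |V|$, we construct a binary model whose degrees, factor arities and factor sizes are bounded in terms of $\eta$, and whose relaxation time is at most $|V|4^{(1+\eta)k}$. An error of size at most $2^{-(1-\eta)k}$ in the update rule of a *single vertex* makes its stationary distribution nearly singular to the target. Taking $k=|V|$ shows that the universal tolerance $2^{-|V|}$ also has the best possible base.

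## 1 Introduction

Let $Q$ be the Gibbs sampler for a graphical model $\mu$ on a vertex set $V$, and let $K$ be an approximation with stationary measure $\nu$. Classical bounds guarantee $\nu\approx\mu$ when the one-step error is small compared with $1/\tau$, where $\tau$ is a convergence time of $Q$. Lin, Liu and Smith [1] put forward the much more generous threshold $\tau^{-1/2}$ for models with decay of correlations, provided that $\nu$ factorizes in the same way as $\mu$. They showed that it is essentially attained by independent spins.

For independent spins, $\tau^{-1/2}$ is essentially $|V|^{-1/2}$, so this example does not tell us which quantity matters. One might hope that it is the dimension. If the approximate conditionals are compatible with some joint distribution, then relative errors of size $o(1/|V|)$ are harmless however slowly $Q$ mixes. Moreover, the usual examples of extreme sensitivity rely on very long paths, while a Gibbs sampler with bounded interactions can flip any spin at any time.

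Our main result, Theorem 4.1, shows that this hope is false. For models with bounded degrees, arities and interactions, the threshold $\tau^{-1/2}$ is sharp, up to an arbitrarily small loss in the exponent, for relaxation times ranging from order $|V|$ to order $4^{|V|}$. Beyond this range a classical bound of O'Cinneide takes over, and the same examples show that it is sharp in the same sense. Thus a sampler on $|V|$ binary variables can need almost $|V|$ bits of precision in one conditional distribution.

The perturbation is very simple: one vertex $v$ is pulled slightly towards, or away from, another vertex $u$. If $u$ were also pulled by $v$ in the same way, the error would be negligible.

### 1.1 Relationship to Previous Work

Lin, Smith and Zhao [2] recently extended the square-root phenomenon to incompatible conditionals, assuming an entropy factorization inequality for $\mu$. Square-root bounds under a Poincaré inequality appear in Birrell and Rey-Bellet [3], and bounds in terms of the number of states in O'Cinneide [4]. We recall versions of the last two in Section 3 and claim no novelty for them.

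The closest lower bound that we know is the "nested hysteresis" of Owen and Horowitz [5], a chain on $\{0,1\}^n$ with sensitivity approaching $2^n-1$. It is non-reversible and needs widely separated rates, and the perturbation acts at every site. Our unperturbed chain is an exact Gibbs sampler with bounded local rates, and we also control its relaxation time.

The construction borrows several ideas. Driving a reversible computation with a tiny force is Bennett's Brownian computer [6]. Touring the configuration tree of a machine is due to Lange, McKenzie and Tapp [7]. Rewriting one encoded register while checking the others is used in work on reconfiguration [8, 9], and sampling local tests to reduce their number appears in [10]. We use the codes of Panteleev and Kalachev [11] as a black box.

**Two limitations** should be kept in mind. Our factors have bounded arity but need not be pairwise, and the bounds on the model grow as the loss in the exponent shrinks. We do not know whether the same exponents are attained by Ising models of a fixed degree.

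### 1.2 Paper Guide

Section 2 fixes notation. Section 3 gives the upper bounds and explains the obstacles to matching them. Section 4 states the main result and reduces it to four assumptions on the target. Section 5 builds a model satisfying them. Two auxiliary lemmas are proved in the appendix.

## 2 Notation

### 2.1 Generic Probability Notation

We write $d_{TV}$ for total variation distance and $d_H(\mu,\nu)^2=\sum_x(\sqrt{\mu(x)}-\sqrt{\nu(x)})^2$, so that $d_{TV}\le d_H$. For kernels with the same support, set
$$d_\chi(Q,K)^2=\max_x\sum_y\frac{(K(x,y)-Q(x,y))^2}{Q(x,y)}.$$
The distance $d_\chi$ dominates the Hellinger and total variation distances between corresponding rows. The inverse spectral gap of $Q$ is $\tau_{rel}(Q)$. The symbols $\lesssim$ and $\approx$ hide constants that do not depend on the size of the model.

### 2.2 Notation for Gibbs Samplers and Graphical Models

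A model on $\Omega=\{\pm1\}^V$ is a collection $\Phi$ of factors. It has weights $w=\exp(\sum_{\phi\in\Phi}\phi)$ and Gibbs measure $\mu\propto w$. Its Gibbs sampler $Q$ resamples a uniformly chosen spin from its conditional distribution.

**Definition 2.1 (Bounded Models).** A model is *$\Delta$-bounded* if each factor depends on at most $\Delta$ spins, each spin appears in at most $\Delta$ factors, and $|\phi|\le\Delta$ for all $\phi\in\Phi$. A family of models is *bounded* if one value of $\Delta$ works for all of them.

**Definition 2.2 (One-Way Perturbation).** For $u\neq v$, the kernel $K_{u,v,\epsilon}$ agrees with $Q$ except when $v$ is updated. The new value $i\in\{\pm1\}$ is then drawn with probability proportional to $w(x_{v\mapsto i})e^{\epsilon i x_u}$.

For $|\epsilon|\le1$, direct calculation gives $d_\chi(Q,K_{u,v,\epsilon})\lesssim|\epsilon|\,|V|^{-1/2}$.

### 2.3 Notation for Networks

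We view a connected set $\mathcal T\subset\Omega$ as an electrical network. Its edges $e=(x,y)$ join configurations differing in one spin and have conductance $c_e=(w(x)^{-1}+w(y)^{-1})^{-1}$. Put
$$df(e)=f(y)-f(x),\qquad \mathcal E(f,f')=\sum_ec_e\,df(e)\,df'(e),\qquad \langle f,f'\rangle=\sum_{x\in\mathcal T}w(x)f(x)f'(x).$$
Sums count each edge once, and $\mathcal E(f)=\mathcal E(f,f)$. A subscript on $\mathcal E$ or $\|\cdot\|$ restricts it to a subset. Define $\mathcal L$ by $\langle\mathcal Lf,f'\rangle=\mathcal E(f,f')$. Then $-\mathcal L$ generates the Gibbs sampler in which each spin is updated at rate one and moves out of $\mathcal T$ are rejected.

The *unit current* from $x$ to $y$ is $J=c\,dh$, where $\mathcal E(h,f)=f(y)-f(x)$ for all $f$. We use the standard facts that $|J|\le1$ and that $\mathcal E(h)\le\sum1/c_e$ along any path from $x$ to $y$ (see [12]). For an antisymmetric function $\omega$ on edges, write $\omega\cdot J=\sum_e\omega(e)J(e)$.

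## 3 Intuition and Simple Examples

We begin with the bounds that we will match. Let $K$ have the same support as $Q$, and let $\nu$ be its stationary measure.

**Lemma 3.1.** *With $\varphi=\sqrt{\nu/\mu}$ and $\mathcal E_Q(\varphi)=\frac12\sum_{x,y}\mu(x)Q(x,y)(\varphi(y)-\varphi(x))^2$,*
$$\mathcal E_Q(\varphi)\le2d_\chi(Q,K)^2,\qquad d_H(\mu,\nu)\le2\sqrt{\tau_{rel}(Q)}\;d_\chi(Q,K).\tag{3.1}$$

*Proof.* By stationarity and $\log t\le t-1$,
$$0=\sum_{x,y}\nu(x)K(x,y)\log\frac{\varphi(y)}{\varphi(x)}\le\sum_{x,y}\mu(x)K(x,y)\varphi(x)(\varphi(y)-\varphi(x)).$$
With $Q$ in place of $K$, the last sum is $-\mathcal E_Q(\varphi)$. Cauchy–Schwarz therefore gives $\mathcal E_Q(\varphi)\le d_\chi(Q,K)\sqrt{2\mathcal E_Q(\varphi)}$. Finally, $d_H^2=2(1-\mu(\varphi))\le2\,\mathrm{Var}_\mu(\varphi)\le2\tau_{rel}\mathcal E_Q(\varphi)$. ∎

If the off-diagonal entries of $K$ and $Q$ agree up to factors $e^{\pm\epsilon}$, then O'Cinneide's bound [4] gives
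$$|\log(\nu/\mu)|\le2^{|V|+1}\epsilon.\tag{3.2}$$

**Example 3.1.** Suppose in addition that $K$ is the exact Gibbs sampler of $\nu$. By detailed balance, $\log(\nu/\mu)$ changes by at most $2\epsilon$ across an edge, so $|\log(\nu/\mu)|\le2|V|\epsilon$. Similarly, making the error of Definition 2.2 at both $u$ and $v$ just adds the factor $\epsilon x_ux_v$, which moves $\mu$ by $O(|\epsilon|)$.

**Example 3.2.** Lazy random walk on a path of length $L$ has $\tau_{rel}\approx L^2$. Multiplying the probabilities of steps to the right by $e^\epsilon$ gives $\nu(i)\propto e^{\epsilon i}$, which is far from uniform once $\epsilon\gg1/L$.

We will hide Example 3.2 inside a bounded model, as a tube of length almost $2^{|V|}$ surrounded by walls of low probability. Along the tube, two block magnetizations $(a,b)$ turn repeatedly around a square. A one-way coupling between the blocks should then push the chain forward.

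There are two obstacles. First, the tube has to be recognized by local factors. Second, these factors determine the weights only up to exponentially large errors, so small eddies in the current might cancel the push. We remove the eddies by averaging over time, and then show that a few extra spins can do the averaging.

## 4 General Results

**Theorem 4.1.** *For every $\eta\in(0,\frac12)$ there are $\Delta,k_0<\infty$ and $c>0$ with the following property. Whenever $|V|\ge k\ge k_0$, there exist a $\Delta$-bounded model on $\{\pm1\}^V$, vertices $u\ne v$ and a real number $\epsilon$ such that*
$$|\epsilon|\le2^{-(1-\eta)k},\qquad\tau_{rel}(Q)\le|V|\,4^{(1+\eta)k},\qquad d_{TV}(\mu,\nu)\ge1-e^{-ck},$$
*where $\nu$ is the stationary measure of $K=K_{u,v,\epsilon}$.*

**Remark 4.1.** These models satisfy $d_\chi(Q,K)\lesssim\tau_{rel}(Q)^{-1/2+\eta}$, so the exponent in (3.1) cannot be lowered over the class of bounded models. By (3.1) they also satisfy $\tau_{rel}(Q)\gtrsim|V|4^{(1-\eta)k}$, so $k$ sets the time scale. Taking $k\approx\log|V|$ gives polynomial relaxation times. Taking $k=|V|$ shows that the base 2 in (3.2) cannot be lowered.

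We fix a large absolute constant $A$, then a large integer $r$, and let $N\to\infty$. Put $\Lambda=2^{rN}$. We write $X\preceq Y$ if $X\le2^{O(N)}Y$ for large $N$, and $X\asymp Y$ if also $Y\preceq X$. *The exponents in $2^{O(N)}$ and $\Lambda^{O(1)}$ are absolute and do not depend on $A$ or $r$.* Thus $\preceq$ absorbs polynomials in $N$ and costs only a small power of $\Lambda$.

Consider a bounded family of models on $n$ spins, with $r^2N\le n\le5r^2N$. Suppose that we are given a *tube* $\mathcal T\subset\Omega$, partitioned into *cells* $X_0,\dots,X_L$, and points $p_0,\dots,p_L\in\mathcal T$. Write $j(x)=j$ for $x\in X_j$. Runs of consecutive cells form *chambers*, numbered $0,\dots,M$. Let $\partial\mathcal T$ be the set of points of $\mathcal T$ with a neighbour outside $\mathcal T$.

**Assumption 4.1 (Long Thin Tube).** We have $2^n\preceq\Lambda L$ and $|X_j|\preceq1$, and each chamber has $\asymp\Lambda$ cells. Neighbours in $\mathcal T$ satisfy $|j(x)-j(y)|\le3$. Also $p_0\in X_0$ and $|j(p_i)-i|\le3$.

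**Assumption 4.2 (Weights).**

1. $w(p_0)\asymp\max w\asymp2^n\Lambda$, while $w\preceq1$ on $\Omega\setminus X_0$ and $w(p_i)\succeq1$ for all $i$.
2. $w\preceq4^{-n}\Lambda^{-A}$ on $\partial\mathcal T$, and $w\succeq4^{-n}\Lambda^{-A-20}$ on $\Omega$.
3. $w\preceq\Lambda^{-10}$ at both ends of every edge joining two chambers.

**Assumption 4.3 (No Traps).** Each $x\in X_j$ is joined to $p_j$ by a path on which $w\succeq w(x)$. Each $p_j$ with $j<L$ is joined to $p_{j+1}$ by a path on which $w\succeq1$, or $w\succeq\Lambda^{-10}$ if $X_j$ and $X_{j+1}$ lie in different chambers. These paths have length at most $n$ and stay in cells with index within 4 of $j$.

**Assumption 4.4 (Winding).** Label the chambers cyclically by $(1,1),(-1,1),(-1,-1),(1,-1)$. There are functions $a,b$, each an average of spins, with the following property. The function $a$ is within $0.01$ of the first coordinate of the label, except in the two cells adjoining each change of that coordinate. The same holds for $b$ and the second coordinate.

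Informally, $\mu$ sits in a deep well at one end of the tube. The walls are just high enough that leaving the tube is slower than walking its length. The barriers between chambers give the chain time to equilibrate in each of them.

**Proposition 4.1.** *Under Assumptions 4.1–4.4, one can add $O(\log\Lambda)$ spins to obtain a bounded family with $\tau_{rel}\le4^n\Lambda^{O(1)}$, for which some one-way perturbation with $|\epsilon|\le2^{-n}\Lambda^{O(1)}$ has $d_{TV}(\mu,\nu)\ge1-\Lambda^{-1/2}$.*

The rest of this section proves Proposition 4.1.

### 4.1 Poincaré Inequalities and the Relaxation Time

Unless stated otherwise, network quantities refer to $\mathcal T$. Let $Z=\sum_{\mathcal T}w$, and let $J=c\,dh$ be the unit current from $p_0$ to $p_L$. The assumptions give
$$L\asymp M\Lambda,\qquad Z\preceq2^n\Lambda\preceq M\Lambda^3,\qquad\mathcal E(h)\preceq M\Lambda^{10}.\tag{4.1}$$

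Let $S$ be a union of $m$ consecutive cells, and let $S^+$ include five more cells on each side. Choose a cell $X_i$ of $S$, taking $i=0$ if possible. Cauchy–Schwarz along the paths of Assumption 4.3 gives
$$\|f-f(p_i)\|_S^2\preceq m^2\,\mathcal E_{S^+}(f)\tag{4.2}$$
if $S$ lies in one chamber. In general, (4.2) holds with an extra factor $\Lambda^{10}$.

**Lemma 4.1.** *The Gibbs sampler on $\Omega$ has $\tau_{rel}\le4^n\Lambda^{A+O(1)}$.*

*Proof.* We bound $\sum_\Omega w\,(f-f(p_0))^2$ by a multiple of $\mathcal E_\Omega(f)$. The contribution of $X_0$ is covered by (4.2). Elsewhere $w\preceq1$. Each point occurs at most seven times among the $p_i$, so averaging over $i$ gives
$$\sum_{x\in\Omega}(f(x)-f(p_0))^2\lesssim2^n\max_i(f(p_i)-f(p_0))^2+\frac1L\sum_{x,y\in\Omega}(f(x)-f(y))^2.$$
The first term is $\preceq4^n\Lambda^{10}\mathcal E_\Omega(f)$ by Assumption 4.3. By the Poincaré inequality for the uniform measure, the second is at most $(2^n/L)\sum_e df(e)^2\preceq4^n\Lambda^{A+21}\mathcal E_\Omega(f)$, where the sum is over all edges of $\Omega$. ∎

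### 4.2 The Response to a Time-Averaged Force

For $e=(x,y)$, let
$$\tilde a_e=\frac{w(y)a(x)+w(x)a(y)}{w(x)+w(y)}.$$
This is the derivative of $\log c_e$ at $\lambda=0$ when $w$ is replaced by $we^{\lambda a}$. For bounded $T:[0,\infty)\to\mathbb R$, define
$$F(T)=F_{a,b}(T)=\sum_e\tilde a_e\;d\big(T(\mathcal L)b\big)(e)\,J(e).$$
This is linear in each of $a,b,T$ and does not depend on $T(0)$. Since $\mathcal E(b)\le Z$, (4.1) gives
$$|F(T)|\le\|T\|_\infty\sqrt{\mathcal E(b)\mathcal E(h)}\le M\Lambda^7\|T\|_\infty.\tag{4.3}$$
Put $T_z(\gamma)=z/(z+\gamma)$. The operator $T_z(\mathcal L)$ averages over an exponential time of rate $z$.

**Lemma 4.2.** *With $z_*=\Lambda^{-8}$, we have $F(T_{z_*})\ge M/2$.*

*Proof.* Let $\beta=T_{z_*}(\mathcal L)b$. Then $|\beta|\le1$ and $\mathcal E(\beta,f)=z_*\langle b-\beta,f\rangle$ for all $f$. We use twice that $z_*^2Z\Lambda^2\preceq M\Lambda^{-11}$.

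*Step 1: $\beta$ is nearly constant on chambers.* Let $\bar b$ equal, on each chamber, the weighted mean of $b$ there. Assumption 4.2 gives $\mathcal E(\bar b)\preceq M\Lambda^{-10}$. Take $f=\beta-\bar b$. Since $b-\bar b$ has mean zero on each chamber, (4.2) yields
$$\mathcal E(f)+z_*\|f\|^2=z_*\langle b-\bar b,f\rangle-\mathcal E(\bar b,f)\preceq\big(z_*\sqrt Z\,\Lambda+\sqrt{M\Lambda^{-10}}\big)\sqrt{\mathcal E(f)}.$$
Hence
$$\mathcal E(\beta)\preceq M\Lambda^{-10},\qquad\|\beta-\bar b\|^2\preceq M\Lambda^{-2}.\tag{4.4}$$

*Step 2: cutting the tube.* In each chamber $m\in\{1,\dots,M-1\}$, choose a *cut* $S_m$ of seven cells centred at an index $i_m$, at least 20 cells from both ends. Use the same offset from the start of each chamber. There are $\succeq\Lambda$ possible offsets, so for one of them
$$\sum_m\mathcal E_{S_m^+}(\psi)\preceq\mathcal E(\psi)/\Lambda\qquad\text{for both }\psi=h\text{ and }\psi=\beta.$$
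Let $\hat\psi$ equal $\psi(p_{i_m})$ on each $S_m$ and $\psi$ elsewhere. By (4.2) and the general bound $\mathcal E(f)\le2n\|f\|^2$, we have $\mathcal E(\psi-\hat\psi)\preceq\mathcal E(\psi)/\Lambda$.

Let $I$ be the part of the tube from $S_1$ to $S_{M-1}$ inclusive. On $I$, let $\psi^*$ agree with $\hat\psi$ on the cuts and be harmonic between them. Put $f=\hat\psi-\psi^*$ on $I$ and $f=0$ elsewhere. Then
$$\mathcal E(f)=\mathcal E(\hat\psi-\psi,f)+\mathcal E(\psi,f).$$
The last term vanishes for $\psi=h$. For $\psi=\beta$ it is at most $2z_*\sqrt Z\|f\|\preceq z_*\sqrt Z\Lambda\sqrt{\mathcal E(f)}$, by (4.2) and because $f$ vanishes on the cuts. Therefore
$$\mathcal E_I(h-h^*)\preceq M\Lambda^9,\qquad\mathcal E_I(\beta-\beta^*)\preceq M\Lambda^{-11}.\tag{4.5}$$

*Step 3: summing between cuts.* Let $f_m$ be 0 up to $S_m$, 1 from $S_{m+1}$ on, and harmonic in between. Put
$$\alpha_m=\frac{\sum_e\tilde a_ec_e\,df_m(e)^2}{\mathcal E(f_m)},\qquad\delta_m=\beta(p_{i_{m+1}})-\beta(p_{i_m}).$$
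Between these two cuts, $d\beta^*=\delta_m\,df_m$ and $dh^*$ is a multiple of $df_m$. So the sum of $(\tilde a_e-\alpha_m)c_e\,d\beta^*dh^*$ over these edges is zero.

The $\preceq\Lambda$ edges outside $I$ each contribute at most 2 to $F(T_{z_*})$. On $I$, replace $\beta$ by $\beta^*$, and then replace $\tilde a_e$ by $\alpha_m$ using the identity just noted. By (4.1), (4.4), (4.5) and Cauchy–Schwarz, each replacement costs $\preceq M\Lambda^{-1/2}$. Since $\mathcal E(f_m,h)=1$, we obtain
$$F(T_{z_*})=\sum_m\alpha_m\delta_m+o(M).$$

By (4.4), we may compute $\delta_m$ from $\bar b$ instead of $\beta$ at a total cost $o(M)$. On each chamber other than the first, $\bar b$ is within $0.011$ of the second coordinate of the label, because the exceptional cells carry a vanishing fraction of the weight. When that coordinate changes, Assumption 4.4 then gives $\alpha_m\delta_m\ge1.9$. This happens for every other $m$, and the remaining terms are at least $-0.03$. ∎

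### 4.3 Making the Force Local

Consider an auxiliary model with weights normalized to a probability measure $\mu'$. Let its operator $\mathcal L'$ have orthonormal eigenfunctions $\varphi_i$ and eigenvalues $\gamma_i$. For functions $s,s'$ and $\gamma>0$, define
$$T_{s,s'}(\gamma)=\mathcal E'\big(s,(\gamma+\mathcal L')^{-1}s'\big)=\sum_i\mu'(s\varphi_i)\mu'(s'\varphi_i)\,T_{\gamma_i}(\gamma).$$
We call the models in the next lemma *probes*. The proof is in Appendix A.2.

**Lemma 4.3.** *There is an absolute constant $\Delta_0$ such that, for each $z\in[z_*,3/2]$, some $\Delta_0$-bounded model on $O(\log\Lambda)$ spins has an average spin $s$ satisfying*
$$T_{s,s}=\pi_zT_z+\int T_{z'}\,\rho_z(dz').$$
*Here $\pi_z\ge1/4$, and $\rho_z$ is a positive measure on $[z,\infty)$ of mass at most $\pi_z/3$. If $z\ge1/4$, then $\rho_z=0$.*

Take two probes, with spins $s_1,s_2$ in the first and $s_3,s_4$ in the second; these need not be distinct. Let $\mu'_{\lambda'}$ be their product measure tilted by $e^{\lambda's_2s_3}$, on the joint state space $\Omega'$. Given vertices $v',v$ of the original model, define the *enlarged model* by the weights
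$$w(x)\,\mu'_{\lambda'}(y)\,e^{\lambda x_{v'}s_1(y)}.$$
On $\mathcal T\times\Omega'$, let $J_{\lambda,\lambda'}$ be the unit current from $(p_0,y)$ to $(p_L,y)$, averaged over $y\sim\mu'_{\lambda'}$. Put
$$\omega=s_4\,dx_v,\qquad\mathcal R(\lambda,\lambda')=\omega\cdot J_{\lambda,\lambda'}.$$

**Lemma 4.4.** *These choices can be made, with $\lambda,\lambda'\in[0,1]$, so that $|\mathcal R(\lambda,\lambda')|\ge2^n\Lambda^{-O(1)}$.*

*Proof. Step 1: choosing the probes.* Let $\xi$ be the supremum of $|F(T_{s,s}T_{s',s'})|$ over pairs of probes, with average spins $s,s'$. Put $m=8\log_2\Lambda$, $z_j=(m+j)/(4m)$ and $G=\prod_{j=0}^mT_{z_j}$. By partial fractions,
$$G=\sum_j\Big(\prod_{i\ne j}\frac{z_i}{z_i-z_j}\Big)T_{z_j}.$$
The absolute values of the coefficients sum to at most $(4m)^m/m!\le e^{4m}=\Lambda^{O(1)}$.

Let $\Theta=\sup_{z\ge z_*}|F(GT_z)|$. Since $0\le(1-G)T_{z_*}\le4(m+1)z_*$, Lemma 4.2 and (4.3) give $\Theta\ge M/3$.

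For $z\le3/2$, the probe at $z$ has $|F(GT_{s,s})|\le\Lambda^{O(1)}\xi$. Lemma 4.3 then gives
$$|F(GT_z)|\le\Lambda^{O(1)}\xi+\Theta/3.$$
For $z>3/2$, expand $T_z\prod_{j\ge1}T_{z_j}$ in partial fractions and multiply by $T_{z_0}$. The coefficients of the $T_{z_j}$ are again at most $\Lambda^{O(1)}$ in total. The coefficient of $T_z$ has absolute value at most $2^{-m}=\Lambda^{-8}$. By (4.3),
$$|F(GT_z)|\le\Lambda^{O(1)}\xi+M/\Lambda.$$
Taking the supremum over $z$ shows that $\xi\ge M\Lambda^{-O(1)}$. Since $a,b,s,s'$ are averages of spins, multilinearity gives individual spins with
$$|F_{x_{v'},x_v}(T_{s_1,s_2}T_{s_3,s_4})|\ge M\Lambda^{-O(1)}.\tag{4.6}$$

*Step 2: the expression in (4.6) is $\partial_\lambda\partial_{\lambda'}\mathcal R(0,0)$.* Fix $\lambda'$, and let dots denote derivatives at $\lambda=0$. At $\lambda=0$ the potential of the current is $h(x)$. The sources do not depend on $\lambda$, so $\dot J=\dot c\,dh+c\,d\dot h$ has zero divergence. Choose $\psi$ so that $c(\omega-d\psi)$ has zero divergence. Then
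$$\dot{\mathcal R}=(\omega-d\psi)\cdot\dot J=(\omega-d\psi)\cdot(\dot c\,dh).$$
Only edges that change $x$ contribute, and on these $\dot c=c\,s_1\tilde x_{v'}$.

For the component $\varphi_i\,dx_v$ of $\omega$, the equation for $\psi$ is $(\mathcal L+\mathcal L')\psi=\varphi_i\mathcal Lx_v$. It is solved by $\psi=\varphi_i\,(x_v-T_{\gamma_i}(\mathcal L)x_v)$, with $T_0=0$. Summing over $i$ gives
$$\partial_\lambda\mathcal R(0,\lambda')=F_{x_{v'},x_v}(T_{s_1,s_4}),$$
where $T_{s_1,s_4}$ is computed under $\mu'_{\lambda'}$.

Now let dots denote derivatives at $\lambda'=0$, and let subscripts 1 and 2 refer to the two probes. Put $f_{\lambda'}=(\gamma+\mathcal L'_{\lambda'})^{-1}s_4$. The function $f_0$ depends only on the second probe, so $\mathcal E'_{\lambda'}(s_1,f_0)=0$ for all $\lambda'$. Hence $\dot T_{s_1,s_4}(\gamma)=\mathcal E'_0(s_1,\dot f)$, where
$$\dot f=-(\gamma+\mathcal L'_0)^{-1}(s_2\,\mathcal Bf_0)$$
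and $\mathcal B$ is the derivative of $\mathcal L_2$ under the tilt $e^{\lambda's_3}$. Differentiating the stationarity equation gives $-\mu_2(\mathcal Bf_0)=\mathcal E_2(s_3,f_0)=T_{s_3,s_4}(\gamma)$. So the average of $\dot f$ over the second probe is $T_{s_3,s_4}(\gamma)(\gamma+\mathcal L_1)^{-1}s_2$, and $\dot T_{s_1,s_4}=T_{s_1,s_2}T_{s_3,s_4}$ as required.

*Step 3: from a derivative to a value.* Let $(\lambda,\lambda')$ range over a complex polydisc of small absolute radius. Each conductance is then its value at the origin times a number within $1/2$ of 1. So the real part of the Dirichlet form is at least half of the form $\mathcal E_0$ at the origin. The source functional is bounded by $C\sqrt{\mathcal E(h)\mathcal E_0(\cdot)}$. The potential is therefore unique up to constants and analytic, with energy $O(\mathcal E(h))$. Thus
$$|\mathcal R|\lesssim\sqrt{Z\mathcal E(h)}\le M\Lambda^7.$$
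Cauchy's estimates now give
$$\mathcal R(t,t)-\mathcal R(t,0)-\mathcal R(0,t)+\mathcal R(0,0)=t^2\partial_\lambda\partial_{\lambda'}\mathcal R(0,0)+O(t^3M\Lambda^7).$$
Take $t=\Lambda^{-C}$ with $C$ a large absolute constant. By (4.6) and (4.1), one of the four values has the required size. ∎

### 4.4 From Linear Response to Total Variation

We now work in the enlarged model of Lemma 4.4, which is bounded. We reuse the symbols $w,\mathcal T,X_j$ for its weights, tube and cells, and write $p_i$ for $(p_i,y_0)$ with $y_0$ fixed.

We have $|\Omega'|\le\Lambda^{O(1)}$ and $\mu'_{\lambda'}\ge\Lambda^{-O(1)}$. So the size, weight and path estimates above, including (4.2), persist up to factors $\Lambda^{O(1)}$. Lemma 4.1 persists by tensorization and comparison, since the linking factor is bounded.

Let $u$ be the vertex of $s_4$, so that $\omega=x_u\,dx_v$. Define $\Psi(x)=\omega\cdot J_{p_0\to x}$, where $J_{p_0\to x}$ is the unit current in $\mathcal T$. Then $d\Psi(e)=\omega\cdot J_e$, where $J_e$ is the unit current between the ends of $e$. By Lemma 4.4,
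$$\Psi^*:=\max|\Psi|\ge2^n\Lambda^{-O(1)}.\tag{4.7}$$

**Lemma 4.5.** *There is $B=\Lambda^{O(1)}$ such that $|d\Psi|\le2B$ and the following holds for $|\epsilon|\le B^{-3}$. Let $wf$ be stationary for $K_{u,v,\epsilon}$ with moves out of $\mathcal T$ rejected, normalized by $f(p_0)=1$. Then*
$$|\log f-\epsilon\Psi|\le\epsilon^22^n\Lambda^{O(1)}.$$

*Proof.* We first localize $J_e=c\,dh_e$ by the standard hole-filling argument. Let $E_i$ be the energy of $h_e$ within the cells of index at least $i$, where these cells lie to the right of $e$. Test the equation for $h_e$ against $(h_e-h_e(p_i))\mathbf 1_{\{j\ge i\}}$. This expresses $E_i$ as a sum over the edges entering $\{j\ge i\}$. Cauchy–Schwarz and (4.2) give
$$E_{i+20}\le E_i\le\Lambda^{O(1)}(E_{i-20}-E_{i+20}).$$
So $E_i$ decays exponentially on a scale $\Lambda^{O(1)}$, and the same holds to the left of $e$.

The total energy is at most $1/c_e$, ratios of conductances are $e^{O(n)}$, and $|J_e|\le1$. It follows that, for some $\Lambda\le B\le\Lambda^{O(1)}$,
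$$\sum_{e'}|J_e(e')|\exp\big(2\,\mathrm{dist}(e,e')/B\big)\le B,\tag{4.8}$$
where dist is the graph distance in $\mathcal T$ between initial vertices. In particular, $|d\Psi|\le2B$.

The net stationary flow of the perturbed chain along $e'=(x',y')$ is proportional to
$$c_{e'}\theta_{e'}\big(f(x')e^{\epsilon\omega(e')/2}-f(y')e^{-\epsilon\omega(e')/2}\big),$$
where $\theta_{e'}=1+O(|\epsilon|)$ is symmetric. This flow has zero divergence, so its pairing with $dh_e$ vanishes. Adding this pairing to the identity $df(e)=df\cdot J_e$ gives
$$df(e)=\sum_{e'}J_e(e')\Big[\epsilon f(x')\omega(e')+O\big(|\epsilon|\,|df(e')|+\epsilon^2f(x')\big)\Big].$$

Let $\sigma=\max|d\log f|$. If $\sigma\le1/B$, then (4.8) shows that for every $e=(x,y)$,
$$f(y)/f(x)-1=\epsilon\,d\Psi(e)+O\big(|\epsilon|(\sigma+|\epsilon|)B^2\big).$$
This forces $\sigma\le3|\epsilon|B<1/B$. Since $\sigma$ is continuous in $\epsilon$ and vanishes at 0, this bound holds for all $|\epsilon|\le B^{-3}$. Hence $d\log f=\epsilon\,d\Psi+O(\epsilon^2B^3)$. Sum along a path from $p_0$. ∎

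*Proof of Proposition 4.1.* Let $D$ be a large absolute constant, on which the exponents $O(1)$ will not depend. Choose $\epsilon=\pm D\log\Lambda/\Psi^*$, with the sign for which $\max\epsilon\Psi=D\log\Lambda$. By (4.7), $|\epsilon|\le2^{-n}\Lambda^{O(1)}$.

Since $2^n\ge\Lambda^r$, Lemma 4.5 gives $\log f=\epsilon\Psi+o(1)$. Thus $\Lambda^{-D}\lesssim f\lesssim\Lambda^D$. By (4.7) and $|d\Psi|\le2B$, there is a set $Y$ of at least $2^n\Lambda^{-O(1)}$ of the points $p_i$ on which $f\gtrsim\Lambda^{D/2}$. Assumption 4.2 gives $\mu(Y)\ge\Lambda^{-O(1)}$.

We next allow the chain to leave the tube. Let $g=\nu/\mu$. The measures $wg$ and $wf$ satisfy the same balance equations on $\mathcal T\setminus\partial\mathcal T$. So $g/f$ is harmonic there for the time reversal of the restricted perturbed chain. Let $\varphi(x)$ be the probability that this reversed chain, started at $x$, hits $\partial\mathcal T$ before $p_0$. Optional stopping gives
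$$g(x)\ge g(p_0)f(x)(1-\varphi(x)).$$

The function $\varphi$ is harmonic off $\partial\mathcal T\cup\{p_0\}$ and vanishes at $p_0$. Its Dirichlet form for the reversed chain, with spins updated at rate one, is therefore at most $2n\sum_{\partial\mathcal T}wf$. That form is also $\gtrsim\Lambda^{-D}\mathcal E(\varphi)$. By Assumptions 4.2 and 4.3,
$$\varphi(p_i)^2\le2^n\Lambda^{O(1)}\mathcal E(\varphi)\le\Lambda^{2D-A+O(1)}.$$
Choose $A$ so that this is at most $1/4$. Then
$$1\ge\nu(Y)\ge g(p_0)\Lambda^{D/2-O(1)},$$
so $g(p_0)\le1/\Lambda$ if $D$ is large enough. The constants are chosen in the order $D,A,r$.

Finally, Lemma 3.1 gives $\mathcal E(\sqrt g)\lesssim\epsilon^2\sum_\Omega w$. Cauchy–Schwarz along the paths from points of $X_0$ to $p_0$ yields
$$\nu(X_0)\le2g(p_0)+\Lambda^{O(1)}\epsilon^2\le3/\Lambda.$$
On the other hand, $1-\mu(X_0)\preceq1/\Lambda$ by Assumption 4.2. This proves the total variation bound. The bound on $\tau_{rel}$ is Lemma 4.1, now that $A$ is fixed. ∎

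## 5 Application to a Coded Counter

We now construct the tube, identifying spins with elements of $\mathbb F_2$ when convenient.

**Proposition 5.1.** *Fix $A$ and a large $r$. There is an integer $\kappa$ such that, for $N=\kappa s2^s$ with $s$ large and every integer $R\in[r^2,4r^2]$, Assumptions 4.1–4.4 hold for a bounded family of models on $n=(R+r+O(1))N$ spins.*

In this section, "bounded" allows dependence on $r$ and $A$.

A *local average* on $n$ spins is the expectation of a random bounded function that reads boundedly many spins, each with probability $\lesssim1/n$. A function is *estimable* if it is a bounded Lipschitz function of boundedly many local averages, with all bounds uniform in $n$. The following lemma is proved in Appendix A.1.

**Lemma 5.1.** *If $S$ is estimable and $\delta>0$, there is a bounded family of models with $|\log w-nS|\le\delta n$ on $\Omega$.*

### 5.1 Codes and Instructions

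Let $\ell=2^s$ and $\mathbb K=\mathbb F_2[g]/(g^\ell-1)$. We use the following case of Proposition 1 of [11]. There are constants $\kappa\in\mathbb N$ and $c_1,c_2>0$, depending on $r$, such that for every large $s$ there is a matrix over $\mathbb K$ with $\kappa s$ columns and at most $r^{-2}\kappa s$ rows, whose binary expansion $\mathsf H$ has bounded row and column weights and satisfies
$$|\mathsf He|\ge c_1|e|\qquad\text{whenever }|e|\le c_2N.\tag{5.1}$$

A *register* is a block of $N$ bits holding a word of one of three codes.

- **Data registers** use $\ker\mathsf H$.
- **Symbol registers** hold an element $\mathsf u\in\mathbb F_2^{\kappa s}$. It is cut into $\kappa$ pieces of $s$ bits, and the Hadamard encoding of each piece is repeated $s$ times.
- **Phase registers** use the repetition code.

Each code has distance $\gtrsim N$. Each also has a local average comparable to the relative distance from the code, whenever that distance is below a small constant. For data registers this is $|\mathsf Hx|/N$, by (5.1). For phase registers, compare two random bits. For symbol registers, test $x_i+x_j=x_{i+j}$ in a random piece, reading each bit from a random copy. The three positions are pairwise independent and uniform in the piece, so an error fraction $\delta$ in that piece is detected with probability between $3\delta-6\delta^2$ and $3\delta$.

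Call a map from the contents of some registers to a codeword *readable* if a uniformly chosen output bit can be computed from boundedly many input bits, each read with probability $\lesssim1/N$. Constants, copies, sums and multiplication by $g^{\pm1}$ are readable. So is every linear function of a symbol, because any linear functional of a piece is the sum of two uniformly distributed bits of its encoding.

Put $t=1+g$, so that $\mathbb K=\mathbb F_2[t]/(t^\ell)$. By Smith normal form, $\ker\mathsf H$ contains a free module $\mathcal M$ with $|\mathcal M|\ge2^{(1-r^{-2})N}$. Let $\iota$ map $\mathbb F_2^{\kappa s}$ linearly onto the $\mathbb F_2$-span of a basis of $\mathcal M$. Each $x\in\mathcal M$ is uniquely $\sum_{i<\ell}t^ix_i$, with *digits* $x_i$ in the range of $\iota$. Moreover, $t^{\ell-1-i}x=0$ exactly when $x_0=\dots=x_i=0$.

An *instruction* is an involution on register contents that changes only a fixed set of at most two registers. We require their new contents to be given by one of boundedly many readable maps, selected by comparing registers with boundedly many fixed codewords.

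**Lemma 5.2.** *For each $R\le4r^2$ there is a bounded list of instructions on $R+O(1)$ registers whose composition has a cycle of length at least $|\mathcal M|^R$. The $O(1)$ is absolute.*

*Proof.* We write a program that erases any $R$ elements of $\mathcal M$. Identify symbols with the field of order $2^{\kappa s}$, and let $\zeta$ generate its multiplicative group. Each line of the program either branches on whether a register equals a fixed codeword, or performs one of the invertible operations
$$x\leftarrow gx,\qquad x\leftarrow x+x',\qquad x\leftarrow x+\iota(\mathsf u),\qquad\mathsf u\leftarrow\zeta^{\pm1}\mathsf u,$$
where $x,x'$ are distinct data registers. It then passes to a different line. The line number is kept in a symbol register.

Storing $\zeta^i$ gives a counter with increment, decrement and zero test. An absolute number of counters suffices to copy, subtract and halve integers up to $\ell$, and hence to compute $\binom ji\bmod2$ by Lucas' theorem.

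The program can therefore perform $x\leftarrow x+t^jx'$. For $i=0,\dots,\ell-1$, it adds $x'$ to $x$ if $\binom ji$ is odd, and then replaces $x'$ by $gx'$. Using one scratch register, which it restores to zero by repeating an addition, it can also add $t^i\iota(\mathsf u)$ to $x$ and test whether $t^jx=0$.

The program treats each of the $R$ registers $x$ in turn. For $i=0,\dots,\ell-1$ and each nonzero $\mathsf u$, it adds $t^i\iota(\mathsf u)$ to $x$, and undoes the addition if $t^{\ell-1-i}x\ne0$. This clears the digits in order. It then resets its counters and halts, always in the same configuration.

Consider the graph joining each configuration to its successor. Out-degrees are at most one, so the component of this halting configuration is a tree. It has at least $|\mathcal M|^R$ vertices.

The edges arising from a given line and a given branch outcome form a matching, and swapping their ends is an instruction. On the tree, the composition of these instructions is a product of the transpositions along all edges, each used once. Every transposition merges two cycles, so the product is a single cycle, as in Dénes [13]. ∎

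### 5.2 The Tube

Take two machines from Lemma 5.2, a large one with parameter $R$ and a small one with parameter $r$. Their cycles have lengths $\asymp2^{RN}$ and $\asymp\Lambda$. Add two phase registers, initially all $+1$, and let $a,b$ be their average spins.

One *round* applies the instructions of both machines, followed by two more. The first flips register $a$ if the small machine is at a fixed configuration a quarter of the way around its cycle. The second flips $b$ if it is at a fixed configuration three quarters of the way around. Since a round is a bijection, the system is periodic, with period $\succeq2^{RN}$.

Add a buffer of two registers, normally zero, and execute each instruction in three *moves*:

1. Write the new contents of the affected registers into the buffer.
2. Overwrite those registers with the buffer.
3. Clear the buffer.

In every move, *both the old and the new contents of the moving block are determined by the resting registers*, through comparisons and readable maps. For the second move this uses the fact that instructions are involutions.

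Let $2q$ be the number of moves in a round, adding an identity instruction if necessary. Add a clock consisting of $q$ chunks of $\lfloor N/q\rfloor$ bits. Before each move, a *tick* flips the next chunk in cyclic order. The clock thus has $2q$ resting positions, one for each move in a round.

Let $p_0,p_1,\dots$ be the successive states. Let $U_j$ be the subcube through $p_j$ and $p_{j+1}$ in which the moving block or chunk is free. If $p_j=p_{j+1}$, let $U_j$ be that single point. One period gives a closed loop of cubes. Discard its last tick and move, and write $\mathcal U=U_0\cup\dots\cup U_{L-1}$ for the rest. Let $\mathrm d$ denote Hamming distance divided by $n$.

**Lemma 5.3.** *For every sufficiently small constant $\rho>0$:*

1. *$\mathrm d(U_i,U_j)>3\rho$ if $|i-j|>2$, and $\mathrm d(p_0,U_j)>3\rho$ if $j\ge1$.*
2. *There is an estimable $S\ge0$ with $S(x)\approx\mathrm d(x,\mathcal U)$ whenever $\mathrm d(x,\mathcal U)\le\rho$.*

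*Proof.* Call a move together with its two adjacent ticks a *triple*. If two cubes of the loop are within $3\rho$, their clock parts share a resting position, since otherwise they differ on a whole chunk. They therefore lie in triples belonging to the same move of the round. The resting registers of that move agree in the two triples, by the distance of the codes. These registers determine the state, so the triples coincide. This proves part 1, since $p_0$ also differs from $U_1$ and $U_2$ on a whole chunk.

For part 2, first consider the closed loop. Suppose that $x$ is within $\rho$ of the loop, and that its clock is within $0.9$ of a chunk of a given resting position. All cubes within $\rho$ of $x$ then belong to one triple, whose place in the round is known.

Let $\delta$ be the relative error in the resting registers of that triple. The code tests estimate $\delta$ up to constant factors. Sampled bits of readable maps are wrong with probability $\lesssim\delta$. Distinct codewords are far apart, so each relevant comparison is decided exactly by a Lipschitz function of a local average. This includes the comparison of the old and new contents of the moving block.

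Compare a random bit of the moving block with the predicted old bit, and add the estimate of $\delta$ to the probability of disagreement. The result is comparable to $\delta$ plus the relative distance of the block from its old contents. The same works for the new contents. The distance of the clock from a fixed subcube is a local average. We can thus estimate the distance to each cube of the triple up to constant factors, and take the minimum.

Sum these estimates over resting positions, with Lipschitz weights equal to 1 within $0.6$ of a chunk and 0 beyond $0.9$. At least one weight equals 1, so this estimates the distance to the loop.

Farther than $\rho$ from the two discarded cubes, the same estimate works for $\mathcal U$. Within $2\rho$ of them, the separation above shows that only boundedly many fixed cubes matter, and the distance to each is a local average. A Lipschitz interpolation between the two estimates finishes the proof. ∎

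*Proof of Proposition 5.1.* Decrease $\rho$ so that $\rho n\le N/200$ and Hamming balls of radius $\rho n$ have at most $2^N$ points. Put $\mathcal T=\{x:\mathrm d(x,\mathcal U)\le\rho\}$. For a small constant $\theta>0$, let
$$\chi(z)=\min\{1,(1+\theta\log(2z/\rho))_+\},\qquad\chi(0)=0.$$
This function is Lipschitz. Define
$$H_0(x)=-\chi(\mathrm d(x,\mathcal U))\log(4^n\Lambda^A)-10(2-|a|-|b|)\log\Lambda+\Big(1-\frac{\mathrm d(x,p_0)}\rho\Big)_+\log(2^n\Lambda).$$

Let $H_1$ be the same expression with $S$ in place of $\mathrm d(x,\mathcal U)$. For small $\theta$, Lemma 5.3 gives $|H_1-H_0|\le N$ on $\mathcal T$. Since $H_1/n$ is estimable, Lemma 5.1 gives a bounded family with $|\log w-H_1|\le N$. In particular, $w\asymp e^{H_0}$ on $\mathcal T$.

For $x\in\mathcal T$, choose a nearest cube $U_j$ and put $x$ in $X_j$, with one exception. If $U_j$ flips a phase register and the average of that register in $x$ already has its new sign, put $x$ in $X_{j+1}$. Chambers are the runs of indices on which $(a(p_j),b(p_j))$ is constant.

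Assumptions 4.1 and 4.4 now follow from Lemma 5.3 and the two cycle lengths, since each cube has at most $2N$ free bits.

Assumption 4.2 follows from the formulas for $H_0$ and $H_1$. Indeed, their last term vanishes off $X_0$ and is bounded on $\partial\mathcal T$, where $\chi(\mathrm d(x,\mathcal U))=1$. At both ends of an edge between chambers, one of $|a|,|b|$ is at most $2/N$.

For Assumption 4.3, move $x$ along a shortest path to its chosen cube, and then along a shortest path within the cube to $p_{j(x)}$. No term of $H_0$ decreases along the way. Join $p_j$ to $p_{j+1}$ inside $U_j$. There $H_0\ge0$, unless a phase register flips, in which case $H_0\ge-10\log\Lambda$. Lemma 5.3 keeps all these paths in nearby cells. ∎

*Proof of Theorem 4.1.* Propositions 5.1 and 4.1 give a bounded family on $(R+O(r))N$ spins. Consecutive admissible values of $N$ differ by a factor less than 3. So for large $k$, we can choose $N$ and $R\in[r^2,4r^2]$ such that the model has at most $k$ spins and $n\ge(1-O(1/r))k$.

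We have $2^{n/(5r)}\le\Lambda\le2^{n/r}$. Taking $r$ large in terms of $\eta$ therefore gives
$$|\epsilon|\le2^{-(1-\eta)k},\qquad\tau_{rel}\le4^{(1+\eta)k},\qquad d_{TV}(\mu,\nu)\ge1-e^{-ck}.$$
Finally, add independent uniform spins to reach $|V|$ vertices. This leaves $d_{TV}(\mu,\nu)$ unchanged and multiplies the relaxation time by at most $|V|$. ∎

## A Appendix

### A.1 Proof of Lemma 5.1

Apply the Lipschitz function defining $S$ to the empirical means of a large, fixed number of samples from each local average. This shows that $S$ is uniformly within $\delta/3$ of a single local average $\mathbb E\phi$.

Take $mn$ independent copies of $\phi$, each divided by $m$, as factors. For a large constant $m$, Hoeffding's inequality and a union bound over $\Omega$ show that their sum is uniformly within $\delta n/3$ of $n\,\mathbb E\phi$, with probability at least $3/4$.

The degree of each spin is binomial with bounded mean. So the expected number of factors touching a spin of degree greater than $\Delta$ is $\lesssim n/\Delta$. For large $\Delta$, Markov's inequality shows that deleting these factors changes the sum by at most $\delta n/3$, with probability at least $3/4$. Both events hold for some sample. ∎

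### A.2 Proof of Lemma 4.3

First take two spins with factor $\beta y_1y_2$, where $\tanh\beta=1-z$. Their average is an eigenfunction with eigenvalue $z$ and squared norm $1-z/2$. This handles $z\in[c,3/2]$ for any absolute $c>0$.

For small $z$, let $m$ be large and odd, and let $s$ be the average of $m$ spins. By Lemma 5.1 and symmetrization, there is a bounded model with even log-weight $H$ satisfying $|H-m|s||\le m/1000$. For $\beta\in[4,8]$, put $\mu'\propto e^{\beta H}$. Let $\gamma_1\le\gamma_2$ be the two lowest eigenvalues of $\mathcal L'$ on odd functions.

Let $\pi=(\pi_++\pi_-)/2$, where $\pi_\pm$ are the product measures with spin means $\pm\tanh\beta$. Since $\pi\propto\cosh(\beta ms)$, the ratio $\mu'/\pi$ varies by a factor of at most $2e^{0.016m}$.

Conductances are superadditive in the weights, and product measures have spectral gap one. Hence $\mathcal E_\pi(f)\ge\pi(f^2)$ for odd $f$ with $\pi_+(f)=0$. By comparison and the min-max principle,
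$$\gamma_2\ge\tfrac12e^{-0.016m}.$$
Comparison with the uniform measure, and the test function $\operatorname{sgn}s$, give
$$e^{-(\beta+1)m}\le\gamma_1\le\mathcal E'(\operatorname{sgn}s)\le4m\,\mu'(s=1/m)\le e^{-(\beta-1)m}.$$
So $\operatorname{sgn}s$ is within $o(1)$ in $L^2(\mu')$ of a unit eigenfunction $\varphi_1$ for $\gamma_1$.

A Chernoff bound gives $\pi(|s|<0.9)\le e^{-0.2m}$, so $\mu'(|s|)\ge0.9-o(1)$. It follows that $\mu'(s\varphi_1)^2\ge3/4$ for large $m$. The remaining spectral mass of $s$ is at most $1/4$. It lies in $[\gamma_1,\infty)$ because $s$ is odd.

As $\beta$ runs over $[4,8]$, continuity shows that $\gamma_1$ takes every value in $[e^{-7m},e^{-5m}]$. For large odd $m$ these intervals overlap and cover some interval $(0,c]$ with $c<1/4$. If $z\ge\Lambda^{-8}$, the corresponding $m$ is $O(\log\Lambda)$. ∎
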